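\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lock}{\mathrm{Lock}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Tight query bounds for quantum backtracking\\ with repeated subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jarret and Wan (arXiv:1711.05295) showed that quantum backtracking detects a marked vertex in a tree of size $T$ and effective resistance $R$ with $\cO(\sqrt{TR})$ queries, and asked how far their algorithms extend to graphs. We study trees that are unfoldings of directed acyclic graphs with only $V$ vertices, so that a classical search which remembers repeated subproblems needs just $V$ queries. As in their setting, degrees are bounded and the oracle returns the children of a vertex but not its parents. Vertex names are arbitrary strings of at least $4\log_2 V$ bits.

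We prove that for all $3\le R\le V\le T$, the bounded-error quantum query complexity is $\min\{V,\sqrt{TR}\}$ up to a factor polylogarithmic in $V$. If $\sqrt{TR}\le V^{1-\epsilon}$ for a fixed $\epsilon>0$, it is $\Theta(\sqrt{TR})$, even on graphs of depth $\cO(R+\log V)$. In the worst case, therefore, recognising repeated subproblems improves the effective resistance bound by at most a constant factor, almost up to the point at which the classical algorithm overtakes it.
\end{abstract}

\section{Introduction}

This paper determines how much a quantum backtracking algorithm can gain by noticing that it has met a subproblem before. In many searches, different sequences of choices lead to the same residual problem. The search tree is then the unfolding of a directed acyclic graph, whose number of vertices $V$ may be far smaller than the size $T$ of the tree. A classical algorithm exploits this by memoisation: it stores the subproblems it has seen and expands each one once.

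A quantum algorithm has a second option, which is to ignore the repetitions and walk on the tree. Building on work of Belovs \cite{Belovs} and Montanaro \cite{Montanaro}, Jarret and Wan \cite{JW} showed that this costs $\cO(\sqrt{TR})$ queries, where $R$ is the effective resistance between the root and the marked vertices. They ask to what extent their results carry over to bounded-degree graphs of unknown structure, and name the construction of diffusion operators as one obstacle. The ideal extension would replace $T$ by $V$. Failing that, one might hope for part of each saving, perhaps by tabulating some subproblems and searching what remains. For structured problems this does happen. The algorithm of Ambainis et al.\ \cite{DP} for finding a path in the hypercube beats both the number of vertices and the square root of the number of paths.

We show that with the oracles of Ref.\ \cite{JW} there is no such intermediate regime in the worst case. For every amount of repetition, the better of the two simple strategies is optimal up to logarithmic factors. When $\sqrt{TR}$ is polynomially smaller than $V$, the walk on the tree is optimal up to a constant factor. This precision matters for backtracking, where $T$ is typically exponential in the depth and the whole dependence on $R$ is logarithmic in $T$.

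Our hard graphs are obtained by repeatedly replacing every edge with a \emph{lock}. A lock consists of four successive $D$-way choices. One sequence of choices leads onwards, and all others fall into a random pool of dead ends shared by all the locks. The tree grows by a factor of order $D^4$, whereas the graph grows only by a factor of order $D$. We prove that the difficulty of the search, measured by a suitable polynomial degree, grows by a factor of order $D^2$ as long as it stays somewhat below the size of the pool. The obstacle is that collisions in the pool reveal which choices are wrong. We control them by expanding the acceptance probability in two variables, one counting collisions and the other counting opened locks.

\subsection{Previous work}

The upper bounds that we examine are the following.

\begin{thm}[\cite{Belovs}; {\cite[Theorems 4 and 5]{JW}}]\label{thm:JW}
Let a bounded-degree rooted tree with at most $T$ vertices be given by oracles for the children and the mark of a vertex. Suppose that either no vertex is marked, or the effective resistance between the root and the marked vertices is at most $R$. These cases can be distinguished with bounded error using $\cO(\sqrt{TR})$ quantum queries. If $k\ge1$ vertices are marked, one can be found using $\cO(\sqrt{TR_{\max}}\log^4(kR))$ queries, where $R_{\max}$ is the largest finite effective resistance of a subtree.
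\end{thm}

Finding in the electric network framework has since been extended to undirected graphs \cite{Piddock,AGJ}, and resistance estimation has been sharpened \cite{ARZ}. Ambainis and Kokainis \cite{AK} treat directed acyclic graphs, with an additional oracle for incoming edges. All of these walks need every neighbour of a vertex. A backtracking routine supplies only the children, and a stored path supplies just one parent. Vihrovs \cite{Vihrovs} notes this obstacle to extending quantum backtracking beyond trees.

On the lower bound side, the star of paths of Aaronson and Ambainis \cite{AA} gives bounds of order $\sqrt{Vn}$ at depth $n$. It is a tree, so it says nothing about the gap between $V$ and $T$. The positive-weight adversary method cannot go further, because a marked vertex is certified by $n+1$ oracle answers and its absence by $V$ answers \cite{SS}. Graphs with access to outgoing edges only have also been studied in quantum property testing \cite{AMSS}. We know of no earlier bound that determines the cost of search as a function of both $V$ and $T$.

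Our proof uses the polynomial method \cite{BBCMW,AS} and borrows several ideas. Random vertex names are used as in Ref.\ \cite{welded}. Treating the inverse size of a random pool as a polynomial variable, and interpolating at inverse integers, is due to Zhandry \cite{Zhandry}. Controlling higher orders of such an expansion by polynomial inequalities follows Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}. Recursive amplification of approximate degree towards linear is due to Bun and Thaler \cite{BT} (see also Sherstov \cite{Sherstov}), and the limit on what one round of locks can achieve has the form of their step $d\mapsto N^{1/3}d^{2/3}$. Our problem additionally requires each round to gain the full square root of the growth of the tree, up to a constant.

\subsection{Main results}

Let $Q(T,V,R)$ be the bounded-error quantum query complexity of detecting a marked vertex in a rooted acyclic graph with in- and out-degree at most $2$. The graph has at most $V$ vertices. Its unfolding has at most $T$ vertices and, if any are marked, effective resistance at most $R$. The oracle returns marks and children only, and names have at least $4\log V$ bits. The precise definition is in subsection \ref{sec:setting}. Below, $V_0$ is an absolute constant.

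\begin{thm}\label{thm:sharp}
Let $3\le R\le V\le T$ with $V\ge V_0$, and let $0<\epsilon\le1/2$ satisfy $V^\epsilon\ge\log^{35}V$. If $\sqrt{TR}\le V^{1-\epsilon}$, then
\[
Q(T,V,R)\ \ge\ \frac{\epsilon^{23}}{240}\sqrt{TR}.
\]
In particular, $Q(T,V,R)=\Theta(\sqrt{TR})$ in this range when $\epsilon$ is fixed. The lower bound holds on graphs of depth at most $\max\{R,\,27\epsilon^{-12}\log V\}$. If $R\ge27\epsilon^{-12}\log V$, it also holds under the promise that the unfolding has at most one marked vertex.
\end{thm}

The loss is polynomial in $\epsilon$, so we can let $\epsilon$ decrease with $V$ and cover all remaining parameters.

\begin{thm}\label{thm:all}
For all $3\le R\le V\le T$ with $V\ge V_0$,
\[
\frac{\min\{V,\sqrt{TR}\}}{240\log^{58}V}\ \le\ Q(T,V,R)\ \le\ \cO\big(\min\{V,\sqrt{TR}\}\big).
\]
The lower bound holds on graphs of depth at most $\max\{R,\,27\log^{13}V\}$.
\end{thm}

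We have not optimised the exponents of $\epsilon$ and $\log V$.

\section{Preliminaries}

\subsection{Setting}\label{sec:setting}

A \emph{search graph} is a finite directed acyclic graph with a root $r$ from which every vertex can be reached. The edges leaving each vertex are ordered, parallel edges are allowed, and some vertices may be marked. If a construction leaves unreachable vertices, we delete them. A search graph is \emph{binary} if it has no parallel edges and all in- and out-degrees are at most $2$. Its \emph{depth} is the length of its longest path.

The \emph{unfolding} of a search graph is the tree of all directed paths starting at $r$. A path is marked if its last vertex is. Effective resistance is measured in this tree, between the root and the set of marked vertices, with unit resistance on each edge.

The input is a binary search graph. An algorithm is given:
\begin{enumerate}
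\item real bounds $T,V,R$ as above, and an integer $\lambda\ge4\log V$;
\item the name $0^\lambda$ of the root, the other vertices having distinct unknown nonzero names in $\{0,1\}^\lambda$;
\item a quantum oracle $|\alpha,y\rangle\mapsto|\alpha,y\oplus O(\alpha)\rangle$. Here $O(\alpha)$ gives the mark of the vertex named $\alpha$ and the names of its children, and $O(\alpha)=\bot$ if there is no such vertex.
\end{enumerate}
Thus $O$ combines the oracles $f$ and $h$ of Ref.\ \cite{JW}, and a repeated subproblem can be recognised at no cost by its name. The algorithm must be correct with probability at least $2/3$ for every permitted graph and naming. Its memory is unrestricted. None of our bounds depends on the choice of $\lambda$.

\subsection{Notation}

\begin{itemize}
\item Logarithms are to base $2$, $[D]=\{1,\dots,D\}$, and $(x)_k=x(x-1)\cdots(x-k+1)$.
\item $[t^k]P$ is the coefficient of $t^k$ in the polynomial $P$.
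\item $|G|$ is the number of edges of $G$.
\item $\cG(S)$ is the finite set of search graphs with at most $S$ edges, up to isomorphism.
\item $\cC(E,S,n)$ is the set of search graphs with at most $E$ edges and depth at most $n$ whose unfolding has at most $S$ edges and at most one marked vertex. It is a subset of $\cG(S)$.
\end{itemize}
The bounds $E,S,n$ need not be integers, and graphs in these sets need not be binary.

\subsection{Explorations}

An \emph{exploration of length $d$} is a deterministic classical procedure of the following kind. Initially it has seen only the root. It knows the mark and out-degree of each vertex it has seen. In one \emph{move}, it follows a previously unused edge out of a seen vertex and sees its head, learning whether this is an earlier vertex and, if so, which one. After at most $d$ moves it outputs a real number.

The \emph{degree} of a function $p:\cG(S)\to\mathbb R$ is the least integer $d$ for which $p$ is a linear combination of outputs of explorations of length $d$. It is at most $S$. The expected output of a randomised exploration of length $d$ has degree at most $d$. The next lemma, proved in Appendix \ref{app:names}, connects this notion to quantum algorithms.

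\begin{lemma}\label{lem:names}
Consider a quantum algorithm making $q\ge1$ queries, and suppose $2^\lambda>1600q^2M$. There is a linear combination of explorations of length $4q$ whose value on each binary search graph with at most $M$ vertices is within $1/100$ of the algorithm's acceptance probability under a uniformly random naming.
\end{lemma}

A function $p:\cG(S)\to[-1,1]$ \emph{separates $(E,S,n)$ with gap $g$} if, for $G\in\cC(E,S,n)$, we have $p(G)\ge g$ when $G$ has a marked vertex and $p(G)\le-g$ otherwise. Note that $p$ must be bounded on all of $\cG(S)$. Our base case is the usual degree bound for OR \cite{NS}. It uses Markov's inequality: on an interval of length $a$, a real polynomial $P$ of degree $d$ satisfies $\max|P'|\le2d^2\max|P|/a$.

\begin{lemma}\label{lem:star}
If $1\le S\le E$ and $n\ge1$, a function that separates $(E,S,n)$ with gap $1/5$ has degree at least $\sqrt S/4$.
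\end{lemma}
\begin{proof}
Let $d$ be the degree. Take a star with $s=\lfloor S\rfloor$ leaves, and mark each leaf independently with probability $\theta$. The expected value of the function is a polynomial $u(\theta)$ of degree at most $d$, with $|u|\le1$ on $[0,1]$. Its derivative at $0$ is the sum over leaves of the change caused by marking that leaf alone. Hence $2s/5\le u'(0)\le2d^2$, and $d^2\ge S/10$.
\end{proof}

\subsection{Polynomial inequalities}

We need two bounds on the growth of polynomials at complex arguments. Both are variants of standard estimates, and are proved in Appendix \ref{app:poly}.

\begin{lemma}\label{lem:inverse}
Let $d\ge1$ be an integer, and let $g$ be a polynomial of degree at most $d$ with $|g(1/N)|\le1$ for all positive integers $N$. Then $|g(t)|\le16d^2\exp\big(\pi\sqrt{2d^3|t|}\big)$ for all $t\in\mathbb C$.
\end{lemma}

\begin{lemma}\label{lem:multi}
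Let $P$ be a polynomial of total degree at most $d$ with $|P|\le1$ on $[0,1]^s$. Let $P^\circ$ be the sum of those terms of $P$ in which every variable has exponent at most $1$. Then $|P^\circ(a,\dots,a)|\le\exp\big(2d\sqrt{2|a|}\big)$ for all $a\in\mathbb C$.
\end{lemma}

\section{Constructions}

\subsection{Locks}

Let $D\ge2$ and $N\ge1$ be integers. The random search graph $\Lock_{D,N}(G)$ is obtained from $G$ as follows. All new vertices are unmarked.
\begin{enumerate}
\item Add a \emph{pool} consisting of four layers $B_1,\dots,B_4$ of $N$ vertices each.
\item For each edge $e=(u,v)$ of $G$, add vertices $e_0,\dots,e_4$. Redirect $e$ to end at $e_0$, and add an \emph{exit} edge from $e_4$ to $v$. Choose an independent uniform \emph{key} $z_e\in[D]^4$.
\item For $i\in[4]$, give $e_{i-1}$ exactly $D$ outgoing edges. Edge number $z_{e,i}$ ends at $e_i$. The others end at independent uniform vertices of $B_i$.
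\item For $i\in[3]$, give each vertex of $B_i$ exactly $D$ outgoing edges, ending at independent uniform vertices of $B_{i+1}$.
\end{enumerate}

\begin{lemma}\label{lem:size}
If $|G|\le N$, every outcome of $\Lock_{D,N}(G)$ is a search graph with at most $8DN$ edges and at most six times the depth of $G$. Compared with the unfolding of $G$, its unfolding has at most $2D^4$ times as many edges and the same number of marked vertices.
\end{lemma}
\begin{proof}
No edge leaves the pool. A path from $e_0$ can therefore return to a vertex of $G$ only by spelling $z_e$ and taking the exit of $e$. This gives acyclicity and the claims about depth and marks. There are at most $(4D+2)|G|+3DN\le8DN$ edges. In the unfolding, each edge is replaced by $2+D+D^2+D^3+D^4\le2D^4$ edges.
\end{proof}

\subsection{Setting the degree and the resistance}

Let $G\in\cG(S)$ with $S\ge1$, and fix integers $\ell\ge\max\{1,\log S\}$ and $j\ge0$. Assign distinct uniformly random strings $\sigma_e\in\{0,1\}^\ell$ to the edges of $G$. The graph $\Bin_{\ell,j}(G)$ is built as follows, again with all new vertices unmarked.
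\begin{enumerate}
\item Replace the $k\ge1$ edges leaving a vertex $u$ by a fixed balanced binary tree with root $u$ and $k$ leaves, one for each edge. For $k=1$ this tree is just $u$.
\item For each edge $e=(u,v)$, join its leaf to a vertex $(v,\sigma_e)$ by a new path of $\ell$ edges.
\item Give $(v,\sigma)$ the single child $(v,\sigma')$, where $\sigma'$ is $\sigma$ without its last bit. The pair consisting of $v$ and the empty string is $v$ itself.
\item Place a chain of $j$ \emph{diamonds} above the root. A diamond is a vertex with two children that have the same single child.
\end{enumerate}

\begin{lemma}\label{lem:bin}
Write $H=\Bin_{\ell,j}(G)$.
\begin{enumerate}
\item[(a)] $H$ is binary and has at most $4\ell|G|+3j+1$ vertices.
\item[(b)] If $G\in\cC(E,S,n)$, then $H$ has depth at most $3\ell n+2j$, and its unfolding has at most $2^{j+3}\ell S$ vertices. If $G$ also has a marked vertex, this unfolding has $2^j$ marked vertices and effective resistance at most $2+3\ell n/2^j$.
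\item[(c)] If $p$ is a linear combination of explorations of length $d$, then $G\mapsto\Ex\,p(H)$ has degree at most $d/\ell$ on $\cG(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The strings $\sigma_e$ are distinct, so $H$ is binary. Steps 1--3 replace the $k$ edges leaving a vertex by at most $2k-2+2\ell k\le4\ell k$ edges, both in the graph and in its unfolding. They turn each edge into a path of length at most $3\ell$. The diamonds add $3j$ vertices, and unfold to a tree with $2^{j+2}-3$ vertices and $2^j$ leaves. Below these leaves hang identical copies of the rest. By symmetry the resistance is at most $\sum_{i=1}^j2/2^i+3\ell n/2^j$. This proves (a) and (b).

For (c), simulate an exploration of $H$ by a randomised exploration of $G$. Follow $e$ in $G$ only once all $\ell$ edges of its path in step 2 have been traversed, and at that moment draw $\sigma_e$ uniformly from the unused strings. This supplies everything that the exploration of $H$ learns. The paths are edge-disjoint, so at most $d/\ell$ moves are made in $G$.
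\end{proof}

\section{Analysis}

The analysis rests on the following theorem, which we prove in Section \ref{sec:lock}. It says that averaging over one round of locks divides the degree by about $D^2$, apart from a term that accounts for collisions in the pool.

\begin{thm}\label{thm:lock}
There is an absolute constant $c_0\ge1$ with the following property. Let $D\ge2$ and $N\ge1$ be integers, let $S\ge3D^4$, and let $p:\cG(S)\to[-1,1]$ have degree at most $d$, where $d\ge1$. Then the function $G\mapsto\Ex\,p(\Lock_{D,N}(G))$ on $\cG(S/3D^4)$ is uniformly within $1/S$ of a function of degree at most
\begin{equation}\label{eq:lock}
\frac{6d}{D^2}+c_0\log^2S\cdot\max\Big\{1,\sqrt{d^3/N}\Big\}.
\end{equation}
\end{thm}

In subsection \ref{sec:iterate} we apply this theorem until no repetition is left and Lemma \ref{lem:star} takes over. Subsection \ref{sec:queries} converts the resulting degree bound into query bounds.

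\subsection{Removing the locks}\label{sec:iterate}

\begin{prop}\label{prop:degree}
Let $V\ge V_0$, $0<\epsilon\le1/2$ and $V^\epsilon\ge\log^{35}V$. Suppose $S\ge1$ and $V^\epsilon\sqrt S\le E\le V$. Then every function that separates $(E,S,\epsilon^{-12})$ with gap $1/4$ has degree greater than $\epsilon^{17}\sqrt S/5$.
\end{prop}
\begin{proof}
We first fix the parameters of each round. Start from $(E_0,S_0,n_0)=(E,S,\epsilon^{-12})$, and write $y_i=E_i/\sqrt{S_i}$. As long as $S_i>E_i$, put
\[
D_i=\lceil5y_i^{1/6}\rceil,\qquad
(E_{i+1},S_{i+1},n_{i+1})=\Big(\frac{E_i}{8D_i},\ \frac{S_i}{3D_i^4},\ \frac{n_i}{6}\Big).
\]
Then $y_{i+1}=\sqrt3D_iy_i/8\ge y_i^{7/6}$, so $y_i\ge V^{\epsilon(7/6)^i}$. On the other hand, $S_i>E_i$ implies
\begin{equation}\label{eq:y}
y_i^2<E_i<S_i,
\end{equation}
and in particular $y_i<\sqrt V$. The sequence therefore stops at an index $L$ with $S_L\le E_L$ and $(7/6)^L\le1/\epsilon$. Since $(7/6)^{12}>6$ and $(7/6)^{17}>7\sqrt3$, we have $n_L\ge1$ and
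\[
\rho_i:=(7\sqrt3)^i\epsilon^{17}/5\le1/5\qquad(0\le i\le L).
\]
Let $\Lambda=4c_0\log^2V$, which is at least $c_0\log^2S_i$ for $i<L$. We have $y_i\ge\log^{35}V$, $D_i\le6y_i^{1/6}$ and $\epsilon\ge1/\log V$. For large enough $V_0$, it follows that for all $i<L$,
\begin{equation}\label{eq:slack}
16\Lambda^2D_i^5\le y_i\qquad\text{and}\qquad\rho_i\ge y_i^{-1/2}.
\end{equation}
Eqs.\ \eqref{eq:y} and \eqref{eq:slack} also give $E_{i+1},S_{i+1}\ge1$.

Now let $i<L$, and suppose that $p_i$ separates $(E_i,S_i,n_i)$ with gap $g_i$ and has degree at most $d=\rho_i\sqrt{S_i}$. Apply Theorem \ref{thm:lock} with $D=D_i$ and $N=\lfloor E_{i+1}\rfloor\ge E_i/(16D_i)$. By Eqs.\ \eqref{eq:y} and \eqref{eq:slack},
\[
d\ge\rho_iy_i\ge\sqrt{y_i}\ge\Lambda D_i^2
\qquad\text{and}\qquad
\frac dN\le\frac{16D_i}{y_i}\le\frac1{\Lambda^2D_i^4}.
\]
Hence the bound \eqref{eq:lock} is at most $7d/D_i^2=\rho_{i+1}\sqrt{S_{i+1}}$. By Lemma \ref{lem:size}, locking maps $\cC(E_{i+1},S_{i+1},n_{i+1})$ into $\cC(E_i,S_i,n_i)$ and preserves whether there is a marked vertex. Dividing the approximating function by $1+1/S_i$ therefore gives a function $p_{i+1}$, of degree at most $\rho_{i+1}\sqrt{S_{i+1}}$, that separates $(E_{i+1},S_{i+1},n_{i+1})$ with gap $g_i-2/S_i$.

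If the proposition were false, we could start this induction with $g_0=1/4$. There are $L=\cO(\log\log V)$ rounds, each losing at most $2/\log^{70}V$ of the gap, so $g_L\ge1/5$. But $p_L$ has degree at most $\sqrt{S_L}/5$, contradicting Lemma \ref{lem:star}.
\end{proof}

\subsection{The query lower bounds}\label{sec:queries}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:sharp}]
Let $n=\epsilon^{-12}\le\log^{12}V$, and set
\[
\ell=\max\big\{\lceil2\log V\rceil,\ \lfloor R/(9n)\rfloor\big\}.
\]
Let $j$ be the least nonnegative integer with $2^j\ge9\ell n/R$. Then
\begin{equation}\label{eq:ell}
\frac R{18n}\le\frac\ell{2^j}\le\frac R{9n}.
\end{equation}
The first inequality follows from minimality if $j\ge1$, and from $\ell\ge\max\{1,\lfloor R/(9n)\rfloor\}$ if $j=0$. Put
\[
E=\frac V{8\ell},\qquad S=\frac T{2^{j+3}\ell}.
\]
If $j=0$, then $\ell\le R/9\le T/9$. If $j\ge1$, then $\ell=\lceil2\log V\rceil$ and $2^j\le6\ell n$. In both cases $S\ge1$ and $3j+1\le V/2$ when $V_0$ is large. Also $S\le T\le V^2$, so $\log S\le\ell$. Finally, Eq.\ \eqref{eq:ell} gives
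\[
\frac{\sqrt S}E=\frac8V\sqrt{\frac{T\ell}{2^{j+3}}}\le\frac{\sqrt{TR}}V\le V^{-\epsilon},
\]
so Proposition \ref{prop:degree} applies to $E$ and $S$.

By Lemma \ref{lem:bin}, if $G\in\cC(E,S,n)$ then $\Bin_{\ell,j}(G)$ is a permitted input. It has at most $V$ vertices, its unfolding has at most $T$, and the resistance, if finite, is at most $2+R/3\le R$. For arbitrary $G\in\cG(S)$, it has at most $4\ell S+3j+1\le T$ vertices.

Consider a correct algorithm with $q$ queries. Necessarily $q\ge1$, and we may assume $q\le\sqrt{TR}$. Then $1600q^2T\le1600V^{4-4\epsilon}<2^\lambda$. Let $a$ be the function given by Lemma \ref{lem:names} with $M=T$, and define
\[
p(G)=\frac{2\,\Ex\,a(\Bin_{\ell,j}(G))-1}{1.02}.
\]
This function maps $\cG(S)$ to $[-1,1]$ and separates $(E,S,n)$ with gap $(1/3-0.02)/1.02>1/4$. Its degree is at most $4q/\ell$ by Lemma \ref{lem:bin}(c). Proposition \ref{prop:degree} and Eq.\ \eqref{eq:ell} now give
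\[
q\ \ge\ \frac{\epsilon^{17}}{20}\,\ell\sqrt S
\ =\ \frac{\epsilon^{17}}{20}\sqrt{\frac{T\ell}{2^{j+3}}}
\ \ge\ \frac{\epsilon^{17}}{20}\sqrt{\frac{TR}{144n}}
\ =\ \frac{\epsilon^{23}}{240}\sqrt{TR}.
\]

We used correctness only on the graphs $\Bin_{\ell,j}(G)$ with $G\in\cC(E,S,n)$. If $R\ge27n\log V$, then $\ell=\lfloor R/(9n)\rfloor$ and $j=0$. These graphs then have depth at most $R$, and their unfoldings have at most one marked vertex. Otherwise $\ell\le3\log V$, and the depth is at most $9n\log V+2j\le27n\log V$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:all}]
Define $\epsilon$ by $V^\epsilon=\log^{35}V$. For large $V_0$ we have $1/\log V\le\epsilon\le1/2$ and $\sqrt{3V}\le V^{1-\epsilon}$. We can therefore choose $T'\in[V,T]$ and $R'\in[3,R]$ with $\sqrt{T'R'}=\min\{V^{1-\epsilon},\sqrt{TR}\}$. Since $Q(T,V,R)\ge Q(T',V,R')$, the claim follows from Theorem \ref{thm:sharp}.
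\end{proof}

\section{Optimality of the bounds: backtracking revisited}

The upper bounds in Theorems \ref{thm:sharp} and \ref{thm:all} come from the two strategies in the introduction. Classical search with a table of visited names makes at most $V$ queries. Alternatively, represent a vertex of the unfolding by the list of names along its path. Its parent is obtained by shortening the list, and its mark and children cost $\cO(1)$ queries. Theorem \ref{thm:JW} then gives $\cO(\sqrt{TR})$.

Our lower bounds also apply to finding a marked vertex, since an answer can be checked with one more query. Suppose that $\epsilon$ is fixed, $\sqrt{TR}\le V^{1-\epsilon}$ and $R\ge27\epsilon^{-12}\log V$. The marked instances of Theorem \ref{thm:sharp} then have $k=1$ and $R_{\max}\le R$. On this class, the search algorithm of Jarret and Wan is within a factor $\cO(\log^4R)$ of every algorithm, including those that exploit repeated subproblems.

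The absence of a parent oracle is essential. Fix $\epsilon<1/2$, and take $R=\Theta(\log V)$ and $TR=V^{2-2\epsilon}$. Our graphs then have depth $\cO(\log V)$ and need $\Omega(V^{1-\epsilon})$ queries. If all parents were also available, Belovs' walk \cite{Belovs} on the graph itself would need only $\cO(\sqrt{V\log V})$. Jarret and Wan made their expectation for general graphs conditional on being able to implement diffusion operators. Theorems \ref{thm:sharp} and \ref{thm:all} quantify what remains when only their original oracles are available.

Some condition on the names is needed as well, because Grover search over all names takes $\cO(2^{\lambda/2})$ queries.

\section{The effect of a lock on the degree}\label{sec:lock}

This section proves Theorem \ref{thm:lock}. We may assume that $d$ is an integer with $1\le d\le S$. Throughout, $G\in\cG(S/3D^4)$.

For $\gamma\in[0,1]$, let $\Lock^\gamma_{D,N}(G)$ be obtained from $\Lock_{D,N}(G)$ by keeping each exit independently with probability $\gamma$. Whatever the value of $N$, the reachable part has at most $2D^4|G|\le S$ edges, so $p$ is defined and bounded on it. Lemma \ref{lem:expand} expands the average of $p$ in $1/N$ and $\gamma$. Lemmas \ref{lem:partitions} and \ref{lem:coeff} show that terms of low order in $1/N$ and high order in $\gamma$ are negligible.

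\begin{lemma}\label{lem:expand}
There is a polynomial $F_G(t,\gamma)=\sum_{k,a=0}^dF_{k,a}(G)\,t^k\gamma^a$ such that
\[
F_G(1/N,\gamma)=\Ex\,p(\Lock^\gamma_{D,N}(G))
\]
for all integers $N\ge1$ and all $\gamma\in[0,1]$. As a function of $G$, the coefficient $F_{k,a}$ has degree at most $a$.
\end{lemma}
\begin{proof}
Boundedness is not needed here, so by linearity assume that $p$ is the output of one exploration. Fix the keys, put $t=1/N$, and reveal the remaining randomness as the exploration needs it. Suppose a move enters a pool layer in which $i$ vertices have been seen. It reaches each of these with probability $t$, and a new vertex with probability $1-it$. A move that reaches some $e_4$ finds the exit present with probability $\gamma$ and absent with probability $1-\gamma$. All other moves are determined. The probability of a run is thus a product of at most $d$ such factors. This is valid for every $N$, since a run that sees more than $N$ vertices of a layer contains the factor $1-Nt=0$. Summing over runs and averaging over keys gives $F_G$.

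Next fix $N$. For $c\in\{0,1\}^d$, simulate the exploration by a randomised exploration of $G$, as follows. Sample keys and pool edges when they are needed. At the $i$th arrival at a new vertex of the form $e_4$, declare its exit present if $c_i=1$. Follow $e$ in $G$ only when the exit of $e$ is followed. This makes at most $|c|$ moves in $G$, where $|c|$ is the Hamming weight. Its expected output $A_c(G)$ therefore has degree at most $|c|$, and
\[
F_G(1/N,\gamma)=\sum_{c\in\{0,1\}^d}\gamma^{|c|}(1-\gamma)^{d-|c|}A_c(G).
\]
Only strings with $|c|\le a$ contribute to $[\gamma^a]F_G(1/N,\gamma)$, so this coefficient has degree at most $a$. By interpolation in $t$, $F_{k,a}$ is a fixed linear combination of these coefficients for $N=1,\dots,d+1$.
\end{proof}

We now fix $G$ and describe the collisions explicitly. Let $\cF$ be the forest with one complete $D$-ary tree of depth $4$ for each edge of $G$. Its vertices are pairs $(e,w)$, where $w$ is a word over $[D]$ of length at most $4$. There are at most $2D^4|G|\le S$ of them. Following $w$ from $e_0$ maps $\cF$ into the locked graph, before any deletions. Let $\pi$ be the partition of $\cF$ into the fibres of this map.

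Call a partition \emph{consistent} if each class lies in one level, the classes on level $0$ are singletons, and equivalent vertices have equivalent $i$th children for all $i\in[D]$. The partition $\pi$ is always consistent. For a consistent partition with $b_i$ classes on level $i$, define
\[
\mu(\pi)=\sum_{i=1}^4(Db_{i-1}-b_i),\qquad
w_\pi(t)=t^{\mu(\pi)}\prod_{i=1}^4\ \prod_{h=0}^{b_i-b_0-1}(1-ht).
\]
Let $I(\pi)$ be the set of edges of $G$ whose tree meets a class with more than one element. Call the keys \emph{compatible} with $\pi$ if $(e,w)$ is a singleton whenever $w$ is a prefix of $z_e$. This constrains only the keys $z_e$ with $e\in I(\pi)$.

\begin{lemma}\label{lem:partitions}
Let $\pi$ range over consistent partitions.
\begin{enumerate}
\item[(a)] Given the keys, $\pi$ occurs with probability $w_\pi(1/N)$ if they are compatible with it, and with probability $0$ otherwise.
\item[(b)] $|I(\pi)|\le2\mu(\pi)$.
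\item[(c)] $\sum_\pi\big|[t^k]w_\pi\big|\le S^{2k}$ for every $k\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each vertex $e_i$ has just one preimage in $\cF$, so compatibility is necessary. Assume it, and suppose that the partition agrees with $\pi$ up to level $i-1$. The reached vertices on that level have $Db_{i-1}-b_0$ edges into $B_i$. The partition $\pi$ divides these edges into $b_i-b_0$ groups, and requires two edges to have the same head exactly when they lie in the same group. This has probability $(N)_{b_i-b_0}/N^{Db_{i-1}-b_0}$. The product over $i$ is $w_\pi(1/N)$.

(b) In the quotient multigraph $\cF/\pi$, the number $\mu(\pi)$ is the number of edges minus the number of vertices outside level $0$. Let a connected component contain $c$ roots and contribute $m$ to this difference. Connectedness gives $m\ge c-1$. If $m=0$, the component is a tree with one root, and the corresponding edge of $G$ is not in $I(\pi)$. Otherwise $c\le m+1\le2m$. Sum over the components.

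(c) Level $i$ of $\pi$ is obtained from the $Db_{i-1}$ classes induced by level $i-1$ through $Db_{i-1}-b_i$ mergers. Each merger is specified by a pair of vertices of $\cF$, so at most $(S^2/2)^m$ partitions have $\mu(\pi)=m$. The integers $h$ in the definition of $w_\pi$ sum to at most $\sum_{i}b_i^2/2\le S^2/2$. Hence $|[t^k]w_\pi|\le(S^2/2)^{k-m}$ if $\mu(\pi)=m\le k$, and the coefficient vanishes if $\mu(\pi)>k$. The total is at most $(k+1)(S^2/2)^k\le S^{2k}$.
\end{proof}

The term of order $k$ in $1/N$ thus involves collisions in at most $2k$ locks. Each of the other locks is a complete tree with its exit at a uniformly random leaf.

\begin{lemma}\label{lem:coeff}
For all $k$ and $a$, $|F_{k,a}(G)|\le2^{-a}(5S)^{2k}e^{4d/D^2}$.
\end{lemma}
\begin{proof}
Fix a consistent partition $\pi$, compatible keys $z_I$ for the edges in $I=I(\pi)$, and the set $J\subseteq I$ of these edges whose exits are kept. Let $\phi_{\pi,z_I,J}(\gamma)$ be the average of $p$ over the keys and exits of the edges outside $I$. By Lemma \ref{lem:partitions}(a), the probability of $\pi$ does not depend on those keys. Therefore
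\begin{equation}\label{eq:decompose}
F_G(t,\gamma)=\sum_\pi w_\pi(t)\,D^{-4|I|}\sum_{z_I\text{ compatible}}\ \sum_{J\subseteq I}\gamma^{|J|}(1-\gamma)^{|I\setminus J|}\,\phi_{\pi,z_I,J}(\gamma)
\end{equation}
for $t=1/N$ and $\gamma\in[0,1]$. We will see that each $\phi$ is a polynomial, so this is an identity of polynomials.

Introduce a bit $x_{e,w}$ for each $e\notin I$ and $w\in[D]^4$. Define a graph $H_x$ on the vertices of $G$ and of $\cF/\pi$. It has the edges of $\cF/\pi$, each edge $e$ of $G$ redirected to the root of its tree, and the exits of $J$. For $e\notin I$, it has an edge from the leaf $(e,w)$ to the head of $e$ exactly when $x_{e,w}=1$. A path entering the tree of $e$ can return to $G$ only at the head of $e$, so $H_x$ is acyclic. It has at most $(1+D+D^2+D^3+2D^4)|G|\le3D^4|G|\le S$ edges.

A move in $H_x$ reveals at most one bit of $x$. Thus $p(H_x)$ is a multilinear polynomial in $x$ of degree at most $d$. It is bounded by $1$ at Boolean points, and hence on the whole unit cube. Substituting $x_{e,w}=\theta_e$ gives a polynomial $P(\theta)$ that satisfies the hypotheses of Lemma \ref{lem:multi}.

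In the average defining $\phi$, each block $(x_{e,w})_w$ is independently a uniformly random unit vector with probability $\gamma$, and zero otherwise. A monomial containing two variables from one block has expectation $0$. A monomial with $m$ variables from distinct blocks has expectation $(\gamma/D^4)^m$. It follows that
\[
\phi_{\pi,z_I,J}(\gamma)=P^\circ(\gamma/D^4,\dots,\gamma/D^4).
\]
By Lemma \ref{lem:multi}, this has modulus at most $e^{4d/D^2}$ on the circle $|\gamma|=2$.

On the same circle, the weights in the sum over $J$ have total modulus at most $5^{|I|}$. A partition contributes to $[t^k]$ in Eq.\ \eqref{eq:decompose} only if $\mu(\pi)\le k$, in which case $|I|\le2k$. Lemma \ref{lem:partitions}(c) now gives $|[t^k]F_G(t,\gamma)|\le(5S)^{2k}e^{4d/D^2}$ for $|\gamma|=2$. Cauchy's estimate in $\gamma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lock}]
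Set
\[
k_0=\Big\lceil10\sqrt{d^3/N}+\log(32S^3)\Big\rceil,\qquad
K=\Big\lceil\frac{6d}{D^2}+2k_0\log(5S)+\log(4S)\Big\rceil,
\]
and define
\[
\widetilde p(G)=\sum_{k\le k_0}\ \sum_{a\le K}F_{k,a}(G)\,N^{-k}.
\]
By Lemma \ref{lem:expand}, $\widetilde p$ has degree at most $K$. This is at most \eqref{eq:lock} for a suitable $c_0$. Writing $g(t)=F_G(t,1)$, the error is
\begin{equation}\label{eq:error}
F_G(1/N,1)-\widetilde p(G)=\sum_{k>k_0}N^{-k}[t^k]g\ +\ \sum_{k\le k_0}N^{-k}\sum_{a>K}F_{k,a}(G).
\end{equation}
The polynomial $g$ is bounded by $1$ at every inverse positive integer. Lemma \ref{lem:inverse} and Cauchy's estimate on $|t|=2/N$ give
\[
N^{-k}\,\big|[t^k]g\big|\le2^{-k}\cdot16d^2\,e^{2\pi\sqrt{d^3/N}}.
\]
Since $e^{2\pi}<2^{10}$ and $d\le S$, the first sum in Eq.\ \eqref{eq:error} has modulus at most $1/(2S)$. By Lemma \ref{lem:coeff} and $e^4<2^6$, the second has modulus at most $2(5S)^{2k_0}\,2^{-K}e^{4d/D^2}\le1/(2S)$.
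\end{proof}

\section{Future directions}

Our upper and lower bounds differ by logarithmic factors when $\sqrt{TR}$ is close to or above $V$. We do not know whether $Q(T,V,R)=\Theta(\min\{V,\sqrt{TR}\})$ throughout, or whether a small gain is possible near the crossover. Each round of locks loses a constant factor, so closing this gap seems to need another construction.

The depth of our graphs grows as $\epsilon^{-12}\log V$. It would be useful to know the complexity at depth $C\log V$ for a given small constant $C$, since our theorems leave room there for an algorithm that combines the two savings. A similar question arises for names shorter than $4\log V$ bits.

Finally, some applications can list the parents of a subproblem, although at a higher price than its children. The trade-off between the two kinds of query should connect the bound proved here with the bound for walks on undirected graphs.

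\appendix

\section{Proof of Lemma \ref{lem:names}}\label{app:names}

An algorithm may query names that it has never been shown, which an exploration cannot do. We remove the effect of such queries by giving every vertex several names and extrapolating in their number.

Let $H$ be a binary search graph with at most $M$ vertices, and let $1\le c\le1600q^2$ be an integer. Give each non-root vertex an ordered list of $c$ nonzero names, choosing all names uniformly without repetition. The oracle answers any name of $v$ with the mark of $v$ and the \emph{first} names of its children. Let $P_H(c)\in[0,1]$ be the algorithm's average acceptance probability. We must approximate $P_H(1)$.

The acceptance probability of a $q$-query algorithm is a linear combination of indicators of events
\[
O(\alpha)=y_\alpha\quad\text{for all }\alpha\in A,
\]
where $A$ is a set of at most $2q$ names \cite{BBCMW,AS}. We may assume $y_\alpha\ne\bot$, by writing the indicator of $\bot$ as one minus the sum of the other indicators. Fix such an event with $A$ nonempty, and let $Y$ be the set of names listed in its answers. If $0^\lambda\in Y$, the event is impossible and we discard it. Otherwise put $W=(A\cup Y)\setminus\{0^\lambda\}$.

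Call a map $\varphi$ from $W\cup\{0^\lambda\}$ to the vertices of $H$ \emph{admissible} if:
\begin{itemize}
\item it sends $0^\lambda$, and no other name, to the root;
\item it is injective on $Y$;
\item for each $\alpha\in A$, the vertex $\varphi(\alpha)$ has the mark stated in $y_\alpha$, and its list of children is the image under $\varphi$ of the list in $y_\alpha$.
\end{itemize}
The event is the disjoint union, over admissible $\varphi$, of the events that each $\alpha\in W$ is a name of $\varphi(\alpha)$, and is its first name if $\alpha\in Y$. Let $a_v\in\{0,1\}$ and $b_v$ count the names in $Y$ and in $W\setminus Y$, respectively, that $\varphi$ sends to $v$. The probability of the event is then
\begin{equation}\label{eq:alias}
\sum_{\varphi\text{ admissible}}\frac1{(2^\lambda-1)_{|W|}}\prod_{v\ne r}(c-a_v)_{b_v}.
\end{equation}
Since $\sum_vb_v\le2q$, this extends $P_H$ to a polynomial in $c$ of degree at most $2q$.

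Let $B$ be the maximum of $|P_H|$ on $[0,1600q^2]$. Markov's inequality gives $|P_H'|\le B/200$ there. Every point of the interval is within distance $1$ of a positive integer in it, so $B\le1+B/200$ and $B\le2$. Hence $|P_H(0)-P_H(1)|\le1/100$.

It remains to express $P_H(0)$ through explorations. At $c=0$, a term of Eq.\ \eqref{eq:alias} vanishes if some vertex has $a_v=0$ and $b_v\ge1$. In a surviving term, every non-root vertex of $Z=\varphi(A)$ is therefore a child of a vertex of $Z$. As $H$ is acyclic, $Z$ contains the root, and all of $Z$ can be reached from the root within $Z$.

For each string $\beta\in\{0,1\}^{4q+1}$ with at most $2q$ ones, consider the following exploration. Process vertices in order of discovery, and follow all edges out of the $i$th vertex exactly when $\beta_i=1$. This takes at most $4q$ moves. If $\beta$ has a one beyond the last discovered vertex, output $0$. Otherwise let $Z$ be the set of vertices selected by $\beta$, and output the sum of the terms of Eq.\ \eqref{eq:alias} at $c=0$ with $\varphi(A)=Z$. This sum depends only on the marks and outgoing edges of $Z$, which are known to the exploration. Each set $Z$ that occurs in a surviving term is selected by exactly one such $\beta$. Summing over $\beta$ gives the value of Eq.\ \eqref{eq:alias} at $c=0$, and the lemma follows by linearity.\qed

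\section{Proofs of the polynomial inequalities}\label{app:poly}

\begin{proof}[Proof of Lemma \ref{lem:inverse}]
Let $A=2d^3$, $t_0=0$, and $t_i=1/\lceil A/i^2\rceil$ for $i\in[d]$. Then $|g(t_i)|\le1$ for all $i$, by continuity when $i=0$. We have $i^2-i^4/A\le At_i\le i^2$ and $i^4/A\le i/2$. Thus, for $i>j$,
\[
A(t_i-t_j)\ge(i^2-j^2)\Big(1-\frac1{2(i-j)}\Big).
\]
In the following products, $j$ ranges over $\{0,\dots,d\}\setminus\{i\}$. The product $\prod_j|i^2-j^2|$ equals $d!^2$ for $i=0$, and $(d-i)!(d+i)!/2\ge d!^2/2$ for $i\ge1$. Also $\prod_{s=1}^d(1-\frac1{2s})=4^{-d}\binom{2d}d\ge1/(2\sqrt d)$. Each distance $|i-j|$ occurs at most twice, so
\[
\prod_jA|t_i-t_j|\ge\frac{d!^2}{8d}.
\]
On the other hand, the product formula for $\sinh$ gives
\[
\prod_jA|t-t_j|\le\prod_{s=1}^d(A|t|+s^2)\le d!^2\,e^{\pi\sqrt{A|t|}}.
\]
Each of the $d+1\le2d$ Lagrange basis polynomials for the nodes $t_i$ therefore has modulus at most $8d\,e^{\pi\sqrt{A|t|}}$ at $t$.
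\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:multi}]
We first show that $|P(\theta)|\le e^{2d\sqrt\rho}$ whenever $\theta\in\mathbb C^s$ and $|\theta_h|\le\rho$ for all $h$. Write $\theta_h=\sin^2(\alpha_h+i\beta_h)$ with $\alpha_h,\beta_h$ real. Then $|\theta_h|=\sin^2\alpha_h+\sinh^2\beta_h\ge\beta_h^2$. The function
\[
u(\zeta)=P\big(\sin^2(\alpha_1+\beta_1\zeta),\dots,\sin^2(\alpha_s+\beta_s\zeta)\big)
\]
is entire, has exponential type at most $2d\sqrt\rho$, and is bounded by $1$ on the real line. By the Phragm\'en--Lindel\"of theorem, an entire function of exponential type $\tau$ that is bounded by $1$ on the real line has modulus at most $e^{\tau|\operatorname{Im}\zeta|}$ at $\zeta$ \cite[Theorem 6.2.4]{Boas}. Taking $\zeta=i$ proves the claim.

Now let $\Theta_h=2ae^{i\psi_h}$, where the angles $\psi_h\in[0,2\pi]$ are independent with density $(1+\cos\psi)/(2\pi)$. Then $\Ex\,\Theta_h=a$, and $\Ex\,\Theta_h^k=0$ for $k\ge2$. Hence $P^\circ(a,\dots,a)=\Ex\,P(\Theta)$, and the claim with $\rho=2|a|$ finishes the proof.
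\end{proof}

\end{document}
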